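# How Many Components Does a SpeqNet Need? Sparse Weisfeiler–Leman and Coarse Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,s)$-LWL algorithm and its neural counterpart, the $(k,s)$-SpeqNet, operate on $k$-tuples that induce at most $s$ connected components. On graphs of bounded degree, $s$ is the exponent of their cost, while $k$ only affects a constant. We determine the least $s$ that a task requires when $k$ may be any constant. For every class of connected patterns, the least $s$ that suffices for counting homomorphisms is exactly the least $s$ for which the patterns have tree decompositions whose bags are covered by $s$ connected sets of bounded size. For bounded degree, this number is a quasi-isometry invariant. It is the least $s$ for which the class is quasi-isometric to minors of products of a tree and $K_s$, and it also governs graph identification. The main tool is a version of treewidth duality that preserves the number of components exactly.

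## 1 Introduction

The expressive power of graph neural networks is commonly measured by the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) [19, 27]. The order that a task requires is governed by treewidth. The oblivious $k$-WL determines the number of homomorphisms from a pattern $F$ if and only if $F$ has treewidth less than $k$ [8, 10, 22]. Likewise, graphs of bounded treewidth are identified in bounded dimension [11], and the Cai–Fürer–Immerman (CFI) graphs over a base graph of large treewidth are not [5, 7].

To avoid the $n^k$ tuples of the $k$-WL, Morris, Rattan, Kiefer, and Ravanbakhsh [17] introduced the $(k,s)$-LWL. It keeps only the tuples with at most $s$ components. A graph of bounded degree has $O(n^s)$ of these for every fixed $k$, so additional nodes are asymptotically cheap and additional components are expensive. The separations in [17] vary one parameter while fixing the other. The cost model suggests a different question: *if $k$ may be as large a constant as we like, how many components does a given task need?*

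**Present work.** We answer this question exactly. Call a tree decomposition a *$(k,s)$-decomposition* if each bag lies in a set of at most $k$ nodes with at most $s$ components.

- A connected pattern can be counted by the $(k,s)$-LWL if and only if it has such a decomposition, up to a polynomial change in $k$ and *with no change in $s$* (Theorem 1). No degree bound is needed.
- For bounded degree, the least $s$ depends only on the large-scale geometry of the class, for counting as well as for identifying all classes with that geometry. It is Colin de Verdière's *largeur d'arborescence*, minimized over quasi-isometric classes (Theorem 2). Hence it is $w$ or $w+1$, where $w$ is the least treewidth of a quasi-isometric class.

The main difficulty is to obtain a decomposition without losing components. Proofs of treewidth duality repeatedly uncross separators, and this can make their components grow without bound. We replace the number of components of a set by the expected number of cells that it meets in a random partition into connected cells of bounded diameter. This quantity is submodular on separations. It is less than $s+1$ on small sets with $s$ components, and every set on which it is less than $s+1$ is covered by $s$ cells.

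### 1.1 Related work

**Sparse higher-order architectures.** The $(k,s)$-LWL restricts the local algorithm of [18]. Related component restrictions appear in [20, 29]. Zhang et al. [28] determined the patterns counted by several subgraph and local architectures. Closest to our counting result, Zhou and Zhang [30] describe the counting power of a broad family of refinement algorithms through a cops-and-robber game tailored to each algorithm. These results concern fixed parameters. We isolate the role of $s$ and identify it with a geometric invariant.

**Duality theorems.** Seymour and Thomas [26] proved the exact duality between tree decompositions and havens. We adapt the proof strategy of Amini et al. [4] and Mazoit [16]. Exact duality is known to fail when bags are measured by covers with hyperedges [3]. It also fails for the connected treewidth of Diestel and Müller [9], as shown in [12].

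**Coarse graph theory.** Nguyen, Scott, and Seymour [23] and Hickingbotham [13] showed that graphs with tree decompositions whose bags are covered by $s$ balls of bounded radius are quasi-isometric to graphs of bounded treewidth. The bound in [23] is $2s-1$. For bounded degree, Lemma 13 lowers it to $s$ and gives a condition that is also sufficient. Abrishami et al. [2] derive such decompositions from balanced separators, at the price of more balls.

## 2 Preliminaries

**Graphs.** Graphs are finite and simple. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. Two node sets *touch* if they intersect or an edge joins them. A *$(k,s)$-set* is a set of at most $k$ nodes inducing at most $s$ components. A set is *$(k,s)$-coverable* if it is contained in a $(k,s)$-set. A *$(k,s)$-decomposition* is a tree decomposition $(T,(B_t))$ whose bags are all $(k,s)$-coverable.

Let $\mathcal X$ be a family of node sets of $F$ that is closed under subsets. A *haven* on $\mathcal X$ assigns to each $X\in\mathcal X$ a component $\beta(X)$ of $F-X$, such that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$. A *$(k,s)$-haven* is a haven on the $(k,s)$-coverable sets.

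The *largeur d'arborescence* $\mathrm{la}(G)$ is the least $s$ such that $G$ is a minor of the Cartesian product $T\,\square\,K_s$ for some tree $T$. It satisfies $\mathrm{tw}(G)\le\mathrm{la}(G)\le\mathrm{tw}(G)+1$ [6, 14].

**Quasi-isometry.** Connected graphs $G$ and $H$ are *$L$-quasi-isometric* if there are maps $\varphi\colon V(G)\to V(H)$ and $\psi\colon V(H)\to V(G)$ such that

- both maps send adjacent nodes to nodes at distance at most $L$, and
- $\psi\varphi$ and $\varphi\psi$ move every node by distance at most $L$.

A class $\mathcal D$ is *quasi-isometric to* a class $\mathcal C$ if there is an $L$ such that every graph in $\mathcal D$ is $L$-quasi-isometric to some graph in $\mathcal C$.

### 2.1 Node-refinement algorithms

We recall the definitions of [17]. A *$(k,s)$-tuple* is a $k$-tuple of nodes whose entries induce at most $s$ components. Its *$j$-neighbors* are the $(k,s)$-tuples obtained by replacing the $j$th entry. A $j$-neighbor is *local* if the new entry is adjacent to the old one.

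The $(k,s)$-LWL first colors every $(k,s)$-tuple by its *atomic type*, that is, by the equalities and adjacencies among its entries. Each round appends, for every $j$, the multiset of colors of the local $j$-neighbors. The $(k,s)$-LWL$^+$ also records, for each of these colors, how many $j$-neighbors have it.

We run the algorithms on two graphs in parallel, with common color names, until the coloring is stable. The graphs are *distinguished* if their color histograms differ. An algorithm *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph. It *counts* $F$ if it distinguishes all graphs $G,H$ with $\hom(F,G)\ne\hom(F,H)$.

We view coordinates as pebbles and call the step to a local neighbor a *slide*. If two tuples have the same stable color, they still do after the same permutation of coordinates. Moreover, every sequence of slides from one can be *mirrored* by slides of the same pebbles from the other, so that the colors agree after each step.

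## 3 The number of components

### 3.1 Expressivity

Our first result describes the countable patterns.

**Theorem 1.** Let $F$ be a connected graph and let $k\ge s\ge1$.

1. If $F$ has a $(k,s)$-decomposition, then the $(3sk,s)$-LWL counts $F$.
2. If the $(k,s)$-LWL or the $(k,s)$-LWL$^+$ counts $F$, then $F$ has a $(csk^3,s)$-decomposition, where $c$ is an absolute constant.

For bounded degree, the condition becomes geometric.

**Theorem 2.** Let $\mathcal C$ be a class of connected graphs of bounded degree and let $s\ge1$. The following are equivalent.

1. For some $k$, the $(k,s)$-LWL counts every graph in $\mathcal C$.
2. For every class $\mathcal D$ of bounded degree that is quasi-isometric to $\mathcal C$, there is a $k$ such that the $(k,s)$-LWL identifies every graph in $\mathcal D$.
3. For some $k$, every graph in $\mathcal C$ has a $(k,s)$-decomposition.
4. $\mathcal C$ is quasi-isometric to the class of graphs $H$ with $\mathrm{la}(H)\le s$.

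The same holds for the $(k,s)$-LWL$^+$.

The bounds on $\mathrm{la}$ now give the following.

**Corollary 3.** Let $\mathcal C$ be as in Theorem 2, and let $w$ be least such that $\mathcal C$ is quasi-isometric to the graphs of treewidth at most $w$. Then the least $s$ in Theorem 2 is $w$ or $w+1$. If there is no such $w$, no $s$ suffices.

The degree bound cannot be replaced by a bound on the treewidth.

**Proposition 4.** For every $q\ge2$, there is a class of connected graphs of treewidth at most $q+2$ that is quasi-isometric to the graphs of treewidth at most $2$, but whose members are not all counted by any $(k,s)$-LWL with $s<q$.

### 3.2 Proofs of Theorems 1 and 2 and Proposition 4

We first show that decompositions suffice for counting and identification, and that havens prevent both. We then prove the duality between the two and translate decompositions into geometry.

#### 3.2.1 Decompositions suffice

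While $s$ components are occupied, no pebble can leave its component and travel to another. We therefore keep a reserve of pebbles in each component.

Fix $M=3k$ and consider the stable coloring of the $(sM,s)$-LWL on two graphs. A nonempty tuple $\mathbf u$ of length $\ell\le M$ is *legal* if it lies in one component of its graph and its entries induce $c(\mathbf u)\le s$ components. A *padding* of $\mathbf u$ is a tuple $\mathbf u\circ\rho$, where $\rho\colon[sM]\to[\ell]$ fixes $[\ell]$ pointwise, such that each of these components holds at least $M$ pebbles. Every legal tuple has a padding.

For legal tuples of equal length, in the same graph or not, write $\mathbf u\sim\mathbf v$ if some paddings $\mathbf u\circ\rho$ and $\mathbf v\circ\rho$ have the same color. This does not depend on $\rho$. Indeed, one padding can be turned into any other by permuting and sliding the spare pebbles. If $c(\mathbf u)<s$, they can travel freely, one at a time. If $c(\mathbf u)=s$, every component holds exactly $M$ pebbles, so after a permutation they only need to slide within components. The mirrored moves leave $\mathbf v$ in place, and the atomic type determines where the spare pebbles end. Thus $\sim$ is an equivalence relation, and it is compatible with permuting coordinates.

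**Lemma 5.** Let $\mathbf u\sim\mathbf v$.

(a) Corresponding legal subtuples of $\mathbf u$ and $\mathbf v$ are equivalent.

(b) For every $\sim$-class, $\mathbf u$ and $\mathbf v$ have equally many extensions in that class.

*Proof.* A legal tuple can be built from any legal subtuple one entry at a time, passing only through legal tuples. First add the entries of the components that meet the subtuple, each equal or adjacent to an earlier entry. Then add the remaining components one by one in the same way. The order can be chosen from the atomic type. It therefore suffices to prove the one-step statements:

(i) $(\mathbf u,x)\sim(\mathbf v,y)$ implies $\mathbf u\sim\mathbf v$ whenever $\mathbf u$ is legal.

(ii) If $\mathbf u\sim\mathbf v$, then they have equally many one-entry extensions in each class.

Part (a) follows by iterating (i). For (b), the class of an extension determines the classes of the intermediate tuples by (i), and we multiply the counts from (ii).

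*Case $c(\mathbf u)=s$.* The new entry is equal or adjacent to some $u_i$, and we can choose $i$ from the atomic type. Since $\ell<M$, there is a padding $(\mathbf u,u_i,\mathbf r)$ of $\mathbf u$. Then $(\mathbf u,x,\mathbf r)$ is a padding of $(\mathbf u,x)$. The two paddings are equal or are local $(\ell+1)$-neighbors of each other. Mirroring the slide from $x$ to $u_i$ gives (i), and stability gives (ii).

*Case $c(\mathbf u)<s$.* Let $P(x)=(\mathbf u,x,\dots,x,\mathbf r)$, with $M$ copies of $x$, where $\mathbf r$ repeats entries of $\mathbf u$ so that $(\mathbf u,\mathbf r)$ places at least $M$ pebbles in every component of $\mathbf u$. For every $x$ in the graph component of $\mathbf u$, the tuple $P(x)$ is a padding of $(\mathbf u,x)$. Also, $P(u_1)$ is a padding of $\mathbf u$. Define $P'(y)$ from $\mathbf v$ in the same way.

The $M$ pebbles on $x$ can slide, one after the other, to any neighbor $x'$. If $P(x)$ and $P'(y)$ have the same color, stability applied to the first slide gives a bijection $x'\mapsto y'$ between the neighbors of $x$ and $y$. Mirroring the other slides shows that $P(x')$ and $P'(y')$ have the same color. Following a path from $x$ to $u_1$ proves (i).

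For (ii), color the nodes of the two graph components by the colors of $P(x)$ and $P'(y)$. We have just seen that the number $n_{ab}$ of $b$-colored neighbors of an $a$-colored node is well defined and the same on both sides. The class sizes on either side satisfy $N_an_{ab}=N_bn_{ba}$. The nodes $u_1$ and $v_1$ form singleton classes of the same color. By connectivity, all class sizes agree. ∎

Bags are only contained in $(k,s)$-sets, so we next remove the dependence on the connecting nodes. Let $\mathbf u$ be a nonempty tuple of length at most $k$. A *cover* of $\mathbf u$ is a legal $k$-tuple $\mathbf a$ that contains all entries of $\mathbf u$ and has an entry of $\mathbf u$ in each of its components.

Call $\mathbf u$ *admissible* if it has a cover. Equivalently, it lies in one graph component and its entries form a $(k,s)$-coverable set. Write $\mathbf u\approx\mathbf v$ if $(\mathbf u,\mathbf a)\sim(\mathbf v,\mathbf b)$ for some covers $\mathbf a$ and $\mathbf b$. For single nodes, $x\approx y$ says that the constant tuples on $x$ and $y$ have the same color.

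**Lemma 6.** The relation $\approx$ is an equivalence relation that preserves atomic types and passes to corresponding nonempty subtuples. If $\mathbf u\approx\mathbf v$, then they have equally many one-entry extensions in each $\approx$-class.

*Proof.* Appending a cover of $\mathbf u$ to a tuple that contains $\mathbf u$ does not increase the number of components. Whether a legal extension appends a cover depends only on its atomic type. So Lemma 5(b), followed by Lemma 5(a), gives:

(∗) If $\mathbf u$ is admissible and $(\mathbf u,\mathbf w)\sim(\mathbf v,\mathbf w')$ have length at most $2k$, then there is a bijection $\mathbf a\mapsto\mathbf b$ between the covers of $\mathbf u$ and of $\mathbf v$ with $(\mathbf u,\mathbf a)\sim(\mathbf v,\mathbf b)$.

This implies that $\approx$ is transitive and passes to subtuples. It also shows that the number of covers is constant on each $\approx$-class.

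Now let $(\mathbf u,\mathbf a)\sim(\mathbf v,\mathbf b)$ witness $\mathbf u\approx\mathbf v$. For every node $x$ and cover $\mathbf c$ of $(\mathbf u,x)$, the tuple $(\mathbf u,\mathbf a,x,\mathbf c)$ is legal. Lemma 5 gives a bijection from these pairs $(x,\mathbf c)$ to the analogous pairs $(y,\mathbf d)$ for $\mathbf v$, with $(\mathbf u,x,\mathbf c)\sim(\mathbf v,y,\mathbf d)$. Restrict it to one $\approx$-class of $(\mathbf u,x)$ and divide by the number of covers. ∎

Every tree decomposition of a connected graph can be made *nice*: it is rooted, consists of leaf, introduce, forget, and join nodes, and each bag is a nonempty subset of an original bag. We can take the leaf bags to be singletons and the root bag to be any prescribed singleton.

**Lemma 7.** If a connected graph $F$ has a $(k,s)$-decomposition, then the $(3sk,s)$-LWL counts $F$.

*Proof.* Take a nice $(k,s)$-decomposition, and let $F_t$ be induced by the bags in the subtree at $t$. For an admissible tuple $\mathbf u$ indexed by $B_t$, let $h_t(\mathbf u)$ count the homomorphisms from $F_t$ that extend $\mathbf u$ and map every bag of this subtree to an admissible tuple. These numbers satisfy the usual recurrences:

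- At a leaf, $h_t=1$.
- At a join node, $h_t$ is the product of the children's values.
- At an introduce node with child $t'$, $h_t(\mathbf u,x)$ is $h_{t'}(\mathbf u)$ or $0$, according to the atomic type of $(\mathbf u,x)$.
- At a forget node, $h_t(\mathbf u)=\sum_xh_{t'}(\mathbf u,x)$, summed over admissible extensions.

By Lemma 6 and induction, $h_t$ is constant on $\approx$-classes. A homomorphism maps $F$ into one graph component and maps $(k,s)$-sets to $(k,s)$-sets. So the admissibility requirement is vacuous at the root $r$, and $\hom(F,G)=\sum_{x\in V(G)}h_r(x)$. This sum is determined by the color histogram. ∎

**Lemma 8.** For all $k,s,\Delta$, there is a $K$ such that the $(K,s)$-LWL identifies every connected graph $G$ of maximum degree at most $\Delta$ that has a $(k,s)$-decomposition.

*Proof.* Replace every bag by its $2k$-neighborhood. This gives a $(k',s)$-decomposition, with $k'=k(\Delta+1)^{2k}$, in which every ball of radius $2k$ lies in a bag. Put $K=3sk'$ and define $\approx$ using $k'$. Let $H$ be indistinguishable from $G$. Then both graphs have the same number $n$ of nodes.

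Let $z\in V(G)$ and $z\approx y$, where $y$ lies in $G$ or in $H$. Make the decomposition nice with root bag $\{z\}$ and apply Lemma 6 from the root downwards. We obtain a homomorphism $\varphi$ with $\varphi(z)=y$ that maps every bag to a $\approx$-equivalent tuple. It is injective on balls of radius $2k$. It preserves node colors and hence degrees. So it is a covering map onto the graph component of $y$. In particular, if $y$ lies in $G$, it is an automorphism.

It remains to find $z\in V(G)$ and $y\in V(H)$ for which $\varphi$ is injective, since $\varphi$ is then an isomorphism onto $H$. If $s\ge2$, all pairs within a graph component are legal. Lemma 5(b) then shows that the component of $y$ has $n$ nodes, and we are done.

Let $s=1$. Some bag of the original decomposition is a balanced separator. Hence there is a connected set $X$ of at most $k$ nodes such that every component of $G-X$ has at most $n/2$ nodes.

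Any two such sets $X,X'$ touch. Otherwise, $X'$ lies in a component $C$ of $G-X$. Then $V(G)\setminus C$, together with a neighbor of $X$ in $C$, is a connected set of more than $n/2$ nodes that avoids $X'$, a contradiction.

Choose $z\in X$ and $y\approx z$ in $H$. If $\varphi(z')=\varphi(z)$, then $z'\approx z$, so some automorphism maps $z$ to $z'$. It maps $X$ to a set touching $X$. Hence $z'$ is within distance $2k$ of $z$, and so $z'=z$. All fibers of a covering map between connected graphs have equal size, so $\varphi$ is injective. ∎

#### 3.2.2 Havens are obstructions

We use Roberson's form [25] of the CFI construction. Hiding the twist at the robber's position is the method of Dawar and Richerby [7].

Let $F$ be connected, fix $z_0\in V(F)$, and let $E(v)$ be the set of edges at $v$. The graph $F_0$ has the nodes $(v,S)$ with $S\subseteq E(v)$ and $|S|$ even. Nodes $(u,S)$ and $(v,S')$ are adjacent if $uv\in E(F)$ and $uv\notin S\triangle S'$. The graph $F_1$ is defined in the same way, except that $|S|$ is odd for $v=z_0$. Then [25]

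$$\hom(F,F_0)>\hom(F,F_1).\tag{1}$$

Indeed, the lifts to $F_i$ of an endomorphism of $F$ are the solutions of a linear system over $\mathbb F_2$. The two systems have the same matrix, and the one for $F_0$ is homogeneous. For the identity, the one for $F_1$ is inconsistent.

Suppose $F$ has maximum degree at most $\Delta$. We obtain $\widehat F_i$ from $F_i$ by adding, for each $v\in V(F)$, a *hub* adjacent to all nodes $(v,S)$ and to $\Delta2^\Delta+2$ new leaves. Hubs are recognizable by their degree, so (1) implies $\widehat F_0\not\simeq\widehat F_1$. The graph $\widehat F_0$ has degree bounded in terms of $\Delta$. It is $3$-quasi-isometric to $F$, via the projection $p$ onto $V(F)$ and the map that sends $v$ to its hub.

**Lemma 9.** If $F$ has a $(k+1,s)$-haven $\beta$, then the $(k,s)$-LWL$^+$ distinguishes neither $F_0$ from $F_1$ nor $\widehat F_0$ from $\widehat F_1$.

*Proof.* The proof is the same for both pairs. Call $R\subseteq E(F)$ *$z$-good* if its set of odd-degree nodes is $\{z_0\}\triangle\{z\}$. A path from $z_0$ to $z$ gives such a set. Define $\varphi_R(v,S)=(v,S\triangle(R\cap E(v)))$, and let $\varphi_R$ fix hubs and leaves. This is an isomorphism between the parts of the two graphs that lie over $V(F)\setminus\{z\}$.

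The projection $p(\mathbf u)$ of a $(k,s)$-tuple is a $(k,s)$-set. Say that $\mathbf u$ is *related* to $\mathbf v$ if $\mathbf v=\varphi_R(\mathbf u)$ for a $z$-good set $R$ with $z\in\beta(p(\mathbf u))$. Related tuples have the same atomic type.

Fix such $\mathbf u,\mathbf v,R,z$, a coordinate $j$, and $y\in V(F)$. We match the $j$-neighbors whose new entry lies over $y$. Let $X=p(\mathbf u)$, let $X_0$ be the projection of the entries other than the $j$th, and let $X'=X_0\cup\{y\}$. If $X'$ is not a $(k,s)$-set, neither tuple has such a neighbor. Otherwise, there are two cases.

- If $y$ is equal or adjacent to $p(u_j)$, then $X\cup\{y\}$ is a $(k+1,s)$-set. Choose $z'\in\beta(X\cup\{y\})\subseteq\beta(X)\cap\beta(X')$ and a path from $z$ to $z'$ in $\beta(X)$.
- If not, choose $z'\in\beta(X')$ and a path from $z$ to $z'$ in $\beta(X_0)$.

Let $R'$ be the symmetric difference of $R$ and the path. It is $z'$-good. The map $\varphi_{R'}$ agrees with $\varphi_R$ over $X$ in the first case and over $X_0$ in the second. So it maps the $j$-neighbors of $\mathbf u$ over $y$ bijectively to those of $\mathbf v$, each to a related tuple. In the first case it preserves locality, and in the second none of these neighbors is local.

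By induction, related tuples have the same color in every round. For each $(k,s)$-set $X$, a single map $\varphi_R$ matches the tuples with projection $X$ bijectively with related tuples. Hence the histograms agree. ∎

#### 3.2.3 A duality that preserves the number of components

A *connected coverage function* on $F$ is a function of the form
$$f(X)=\sum_Cw_C\cdot\mathbf 1[C\cap X\ne\emptyset],$$
where $C$ ranges over the nonempty connected node sets and $w_C\ge0$. Such a function is monotone and submodular.

A *separation* is a pair $(P,Q)$ with $P\cup Q=V(F)$ and no edge between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P,Q|=f(P\cap Q)$. A connected set meets $P\cap Q$ if and only if it meets both $P$ and $Q$. Therefore $|P,Q|=f(P)+f(Q)-f(V(F))$. For any two separations, submodularity of $f$ now gives

$$|P\cup U,\,Q\cap D|+|P\cap U,\,Q\cup D|\le|P,Q|+|U,D|.\tag{2}$$

With (2), the argument of [4, 16] applies. We give it in full.

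**Lemma 10.** Let $f$ be a connected coverage function on $F$, let $\theta>0$, and call $X$ *small* if $f(X)<\theta$. Then $F$ has a tree decomposition with small bags or a haven on the small sets.

*Proof.* A *partial decomposition* is a tree decomposition in which some leaves are marked, each marked leaf has an unmarked neighbor, and all unmarked bags are small. The *petal* of a marked leaf $x$ with neighbor $x'$ is $B_x\setminus B_{x'}$. If a petal is empty, its bag is small and we unmark the leaf. So petals are nonempty, and the petals of one decomposition are disjoint.

Suppose there is no tree decomposition with small bags. Then every partial decomposition has a petal. Let $\mathcal B$ be an inclusion-minimal family of nonempty node sets that is closed under supersets and contains a petal of every partial decomposition.

We claim that any two members of $\mathcal B$ touch. Suppose $X,Y\in\mathcal B$ do not. We may assume that both are minimal members. By minimality of $\mathcal B$, there is a partial decomposition $(T,(B_t))$ whose only petal in $\mathcal B$ is $X$, say at the leaf $x$ with neighbor $x'$. Choose a separation $(P,Q)$ of minimum order subject to $X\cap Q=\emptyset$ and $Y\cap P=\emptyset$. One exists because $X$ and $Y$ do not touch.

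Root $T$ at $x$. For $t\ne x$, let $D_t$ be the union of the bags in the subtree at $t$, and let $U_t=(V(F)\setminus D_t)\cup B_t$. Then $(U_t,D_t)$ is a separation of order $f(B_t)$, and $X\cap D_t=\emptyset$. Define
$$W_t=(B_t\cap Q)\cup(P\cap Q\cap D_t)=(P\cup U_t)\cap(Q\cap D_t).$$
The separation $(P\cap U_t,Q\cup D_t)$ satisfies the constraints imposed on $(P,Q)$, so its order is at least $|P,Q|$. By (2), $f(W_t)\le f(B_t)$.

The sets $B_t\cap Q$ form a tree decomposition of $F[Q]$ on $T-x$. The sets $W_t$ arise by extending the subtree of each node of $P\cap Q$ up to $x'$. So they also form a tree decomposition of $F[Q]$, and $P\cap Q\subseteq W_{x'}$. Unmarked bags remain small. At a marked leaf $t\neq x$ we have $W_t=B_t\cap Q$, so its new petal is a subset of its old one and is not in $\mathcal B$.

Symmetrically, $Y$ yields such a decomposition of $F[P]$ with an unmarked bag containing $P\cap Q$. Joining that bag to $W_{x'}$ gives a partial decomposition of $F$ with no petal in $\mathcal B$. This contradiction proves the claim.

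For small $X$, consider the star with central bag $X$ and a marked leaf $X\cup C$ for each component $C$ of $F-X$. Some component lies in $\mathcal B$, and by the claim only one does. Call it $\beta(X)$. If $X\subseteq Y$ are small, the component of $F-X$ containing $\beta(Y)$ lies in $\mathcal B$ and hence equals $\beta(X)$. ∎

We apply this to a random partition. We use the following theorem of Abraham et al. [1], which sharpens a result of Klein, Plotkin, and Rao [15].

> For every $K_h$-minor-free graph and every $d\ge1$, there is a random partition of the nodes such that nodes in the same part always have distance at most $d$ in the graph, and each edge joins different parts with probability $O(h/d)$.

**Lemma 11.** If $F$ has no $(k,s)$-haven, then it has an $(O(sk^3),s)$-decomposition.

*Proof.* A haven on all sets of size at most $k$ would restrict to a $(k,s)$-haven. So Lemma 10, with $f(X)=|X|$ and $\theta=k+1$, shows that $\mathrm{tw}(F)<k$. In particular, $F$ has no $K_{k+1}$-minor.

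Take a random partition with $d=O(k^2)$ in which each edge is cut with probability at most $1/(2k)$. Call the components of its parts *cells*. Passing from parts to cells cuts no further edge. Define the connected coverage function
$$f(X)=\mathbb E[\text{number of cells meeting }X]+\frac{|X|}{2k}.$$

Let $X$ be a $(k,s)$-set and fix a spanning tree of each of its components. The number of cells meeting $X$ is at most $s$ plus the number of cut tree edges. Thus
$$f(X)\le s+\frac{k-1}{2k}+\frac12<s+1.$$
With $\theta=s+1$, all $(k,s)$-coverable sets are therefore small, so there is no haven on the small sets. By Lemma 10, $F$ has a tree decomposition in which every bag $B$ satisfies $f(B)<s+1$.

Such a bag has fewer than $2k(s+1)$ nodes. Since the number of cells meeting $B$ is an integer, it is at most $s$ in some outcome of the partition. In each of these cells, join all nodes of $B$ to one of them by paths of $F$ of length at most $d$. The union is a $(2k(s+1)d,s)$-set containing $B$. ∎

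#### 3.2.4 Decompositions and quasi-isometries

The next lemma consists of two standard observations; compare [14, 23].

**Lemma 12.**

(a) If $\mathrm{la}(H)\le s$, then $H$ has an $(s+1,s)$-decomposition.

(b) Let $G$ have maximum degree at most $\Delta$ and be $L$-quasi-isometric to a graph $H$ with a $(k,s)$-decomposition. Then $G$ has a $(k',s)$-decomposition, where $k'$ depends only on $k,s,L,\Delta$.

*Proof.* (a) Let $J$ be a subgraph of $T\,\square\,K_s$. Start with the bags $\{t\}\times[s]$. Along each edge $tt'$ of $T$, insert bags that replace $(t,i)$ by $(t',i)$ for $i=1,\dots,s$ in turn. Pass through a bag containing both nodes only if they are adjacent in $J$. Restricted to $V(J)$, this is a tree decomposition whose bags are $(s+1,s)$-sets. Contracting edges preserves this property.

(b) Let $\varphi\colon V(G)\to V(H)$ and $\psi$ witness the quasi-isometry. Replace each bag $B_t$ by $\{v:\mathrm{dist}_H(\varphi(v),B_t)\le L\}$. Balls in $H$ are connected, and adjacent nodes have images at distance at most $L$, so this is a tree decomposition of $G$. Choose one node in each component of a $(k,s)$-set containing $B_t$. The balls of radius $L+L(L+k)$ around their $\psi$-images cover the new bag. There are at most $s$ of these balls, and they have bounded size. ∎

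**Lemma 13.** Let $G$ be connected, of maximum degree at most $\Delta\ge1$, with a $(k,s)$-decomposition. Then $G$ is $4(\Delta+1)^{k^2}$-quasi-isometric to a graph $H$ with $\mathrm{la}(H)\le s$.

*Proof.* By inserting subsets of bags, we may assume that adjacent bags differ in at most one node. Link two nodes of a bag if their distance in $G$ is at most $k$, and call the resulting components the *clusters* of the bag. A bag has at most $s$ clusters, each of diameter at most $k^2$ in $G$.

Let $H_0$ have a node $(t,Z)$ for each cluster $Z$ of $B_t$. Orient every tree edge $tt'$ so that $B_t\subseteq B_{t'}$, and join $(t,Z)$ to $(t',Z')$ whenever $Z\subseteq Z'$. Obtain $H$ by contracting the edges with $Z=Z'$. Each node of $H$ then has a well-defined cluster.

*The bound on $\mathrm{la}(H)$.* For each tree edge $tt'$, match every cluster of $B_{t'}$ that contains clusters of $B_t$ with one of them. Working outwards from a root, number the clusters of each bag injectively by $\iota_t(\cdot)\in[s]$ so that matched clusters get the same number.

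Let $T'$ arise by subdividing every oriented edge $tt'$ with a node $m_{tt'}$. In $T'\,\square\,K_s$, assign to $(t',Z')$ the set
$$\{(t',\iota_{t'}(Z'))\}\cup\{(m_{tt'},\iota_t(Z)) : tt'\text{ is an oriented edge and }Z\subseteq Z'\text{ is a cluster of }B_t\}.$$
These sets are disjoint. Each is connected, because its nodes over $m_{tt'}$ form a clique that is attached through the matched cluster. The edge of $H_0$ between $(t,Z)$ and $(t',Z')$ is realized by the edge from $(t,\iota_t(Z))$ to $(m_{tt'},\iota_t(Z))$. So $H_0$, and hence $H$, is a minor of $T'\,\square\,K_s$.

*The quasi-isometry.* Let $N=2(\Delta+1)^{k^2}$. Any two nodes of $H$ whose clusters contain a common node $v$ have distance at most $N$. To see this, follow the cluster of $v$ along the tree path between two corresponding bags. It changes only when a node within distance $k^2$ of $v$ enters or leaves the bag. Along a path, each node enters at most once and leaves at most once.

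Let $\varphi(v)$ be a node of $H$ whose cluster contains $v$, and let $\psi$ map each node of $H$ to an element of its cluster. Adjacent nodes of $G$ share a cluster, so their $\varphi$-images have distance at most $2N$. Adjacent nodes of $H$ have nested clusters, so their $\psi$-images have distance at most $k^2$. Finally, $\varphi\psi$ moves nodes by at most $N$, and $\psi\varphi$ by at most $k^2$. ∎

#### 3.2.5 Completing the proofs

*Proof of Theorem 1.* Part 1 is Lemma 7. If either algorithm counts $F$, then $F$ has no $(k+1,s)$-haven, by (1) and Lemma 9. Lemma 11 gives part 2. ∎

*Proof of Theorem 2.* Statements 1 and 3 are equivalent by Theorem 1. Statements 3 and 4 are equivalent by Lemmas 12 and 13. Statement 3 implies statement 2 by Lemmas 12(b) and 8.

Assume statement 2 and apply it to $\mathcal D=\{\widehat F_0:F\in\mathcal C\}$. For some $k$, the algorithm distinguishes $\widehat F_0$ from $\widehat F_1$ for all $F\in\mathcal C$. By Lemma 9, no $F\in\mathcal C$ has a $(k+1,s)$-haven, and Lemma 11 gives statement 3.

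The argument also covers the $(k,s)$-LWL$^+$, which refines the $(k,s)$-LWL and is subject to Lemma 9. ∎

*Proof of Proposition 4.* For $\ell\ge2$, take nodes $u_1,\dots,u_q$ and join every pair by $\ell$ internally disjoint paths of length $2\ell$. Add a node $h$ adjacent to the midpoints of all these paths.

Deleting $h,u_1,\dots,u_q$ leaves disjoint paths, so the treewidth is at most $q+2$. Contracting all edges at $h$ is a quasi-isometry with an absolute constant. In the resulting graph, each $u_i$ is joined to $h$ by internally disjoint paths and there are no other edges, so its treewidth is $2$.

Consider a $(k,s)$-decomposition with $k<\ell$. No $k$ other nodes separate $u_i$ from $u_j$, so these two share a bag. By the Helly property of subtrees, one bag contains all $u_i$. Their pairwise distances exceed $k$, so $s\ge q$. The claim follows from Theorem 1, since $\ell$ is unbounded. ∎

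## 4 Consequences for SpeqNets

With suitable weights and enough layers, $(k,s)$-SpeqNets separate exactly the graphs that the $(k,s)$-LWL separates [17]. On inputs of bounded degree, a layer updates $\Theta(n^s)$ tuples. Theorems 1 and 2 therefore give the least exponent of this cost, over the whole SpeqNet family, for the counting and identification tasks above.

The saving over the $k$-WL can be arbitrarily large. Fix $m\ge3$ and let $\ell\ge m$ vary. The tubes $C_m\,\square\,P_\ell$ and the rings $C_m\,\square\,C_\ell$ have treewidth at least $m$, so the $k$-WL needs at least $n^{m+1}$ tuples to count them [22].

- Tubes are quasi-isometric to paths, so $O(n)$ tuples suffice.
- Rings are quasi-isometric to cycles, so $O(n^2)$ tuples suffice. One component does not suffice for any $k$, by Theorem 2 and the indistinguishable cycles of [17].

More generally, replacing the nodes and edges of a bounded-degree class by connected gadgets of bounded size, attached along the original incidences, can raise the treewidth but never changes the exponent.

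## 5 Conclusion

We determined the number of components that the $(k,s)$-LWL needs when the tuple length is a free constant. On bounded-degree graphs, the dimension of the $k$-WL measures treewidth, while $s$ measures treewidth up to quasi-isometry, within an additive one. The largeur d'arborescence gives its exact value.

Our results are exact in $s$ but not in $k$. Theorem 1 loses a polynomial factor, and the constants in Theorem 2 are far larger. We also place no bound on depth or width. It remains open whether the cubic dependence on $k$ in Theorem 1 can be made linear.
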